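# Deep Static Graph Attention Cannot Replace Edge-aware Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Graph Attention Network (GAT) is commonly held to be less expressive than GATv2, but the known separation only concerns how a single head ranks its neighbors. We settle the question for whole networks. We first show that three GAT heads solve the standard separating task at every size. Then, we prove that a product of two edge gates, which one GATv2 head can evaluate, defeats every fixed GAT architecture, whatever its depth, node updates and numerical precision. On graphs with $n$ nodes, $t$ heads of dimension $w$ must satisfy $t\log(2tw)=\Omega(\log n)$.

## 1 Introduction

Many Graph Neural Networks (GNNs) let a node decide how much to listen to each neighbor. The best known is GAT [2]. Brody, Alon and Yahav [3] observed that its attention is *static*: within one head, all nodes rank their neighbors in the same order. Their *dynamic* variant, GATv2, removes this restriction. However, a network combines many heads, stacks layers, and runs a multi-layer perceptron (MLP) between them, and a statement about rankings does not bound what this combination computes. To our knowledge, it has remained open whether a GAT network of fixed size can simulate a GATv2 layer on graphs of all sizes.

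In this work, we prove that it cannot. We start from the idea behind Gated-GIN [1], where a message is multiplied by a gate computed from both endpoints of its edge. Read in this way, a GAT head is a gate that compares two scalars. Such gates can select one neighbor and pass on its value, so the lookup task of [3] does not separate the two models. Instead, no fixed number of them can replace the *product* of two comparisons. Our lower bound is tight for networks of scalar gates when $\log n\le w\le n$, and a version of it holds for small integer features. Finally, we show that scalar gates are in turn stronger than any mixture of sum, mean and max aggregation.

## 2 Related Works

We take two ideas from Errica, Bacciu and Micheli [1]. The first is the multiplicative edge gate. The second is the aggregation that filters neighbors with a Kronecker delta and averages those that remain. They serve there to prove positive results, whereas we use them to compare attention mechanisms.

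The closest result is Theorem 1 of [3], which treats each head separately. The same work introduces the DictionaryLookup task and reports that trained GATs do poorly on it. Grohe and Rosenbluth [4] prove that, under sum aggregation, messages depending on both endpoints are uniformly more expressive than messages depending on the sender alone. This does not separate GAT from GATv2, since both use the two endpoints. Rohatgi et al. [5] separate edge states from node states under a memory bound. For Transformers, there are single-layer lower bounds at finite precision [6] and at unlimited precision [7, 8]; the argument of [7], like ours, counts sign patterns.

Our combinatorial tools come from data structures. The encoding of butterfly paths by rectangles, and the device of asking many disjoint queries at once, are due to Pătraşcu [9]. Wang and Yin [10] extended his range counting bound to nondeterministic queries, and the counting in Theorem 5 is a variant of these arguments. What we add is the reduction from deep networks to table lookups, together with a rank argument for tables whose entries are exact real numbers.

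## 3 Model

We first fix the notation; then, we define the networks and the task.

**Notation.** Graphs are finite, simple and undirected. A node $v$ has neighborhood $\mathcal N(v)$ and state $h_v$, initially its feature vector. We write $[k]=\{1,\dots,k\}$, $s_+=\max(s,0)$, and $\rho(s)=\max(s,\lambda s)$ for the LeakyReLU with $0<\lambda<1$.

A set or function is *tame* if it is definable, with real constants, in the real field with exponentiation. Every function built from finitely many arithmetic operations, exponentials, logarithms and case distinctions is tame. This includes MLPs with ReLU, ELU, sigmoid or tanh units, layer normalization and gated recurrent units, jointly in their inputs and weights. The structure is o-minimal [11], which gives the only two facts we need.

- **(F1)** [12, Theorem 1.1] For each tame $\Phi\subseteq\mathbb R^p\times\mathbb R^r$ there is $K$ such that, for every finite nonempty $Y\subseteq\mathbb R^r$, there are at most $K|Y|^p$ distinct sets $\{y\in Y:(\kappa,y)\in\Phi\}$ with $\kappa\in\mathbb R^p$.
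- **(F2)** [13, Chapter 3] For each tame $\Phi\subseteq\mathbb R^r\times\mathbb R$ there is $K$ such that every fiber $\{s:(y,s)\in\Phi\}$ is a union of at most $K$ points and intervals.

### 3.1 Definition

**Networks.** A layer evaluates one or more *heads* at each node $v$, and replaces $h_v$ with $\phi(h_v,\text{outputs of the heads})$. After the last layer, $v$ is *accepted* if $f(h_v)>0$. An *architecture* specifies all maps as tame functions of their arguments and of a real weight vector $\theta$. We denote by $t$ the total number of heads over all layers. Each head aggregates values $c(h_u)\in\mathbb R^w$, and $w$ is its *dimension*. We place no bound on the dimension of the states or on the size of the maps.

**Attention heads.** An attention head returns $\sum_u\alpha_{vu}c(h_u)$, where $\alpha_{vu}$ is the softmax, over $\mathcal N(v)$ or $\mathcal N(v)\cup\{v\}$, of the scores
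$$
\text{GAT: }\ \rho\big(a(h_v)-b(h_u)\big),\qquad\qquad \text{GATv2: }\ \mathbf a^\top\rho\big(\mathbf W[h_v,h_u]+\mathbf b\big).
$$
We call the scalars $a(h_v)$ and $b(h_u)$ *keys*. In GAT the maps $a,b,c$ are affine, but our lower bounds do not use this.

**Scalar gates.** A *scalar-gated head* splits $\mathcal N(v)$ into three classes according to the sign of $a(h_v)-b(h_u)$. For each class, it returns the size, the sum of the values, and their coordinatewise maximum (zero for an empty class). The class where the keys are equal gives the Kronecker delta filter of [1]. A *readout* returns the same statistics for the whole graph, and counts as a head. An architecture made of such heads is *scalar-gated*; it is *ungated* if all keys are zero.

A GAT head of dimension $w$ is simulated by one scalar-gated head of dimension $2w+2$. Indeed, on each class $\exp\rho(a-b)=\exp(\gamma a)\exp(-\gamma b)$ for a fixed slope $\gamma\in\{1,\lambda\}$. It therefore suffices to sum $\exp(-\gamma b(h_u))\,[1,c(h_u)]$ for both slopes, and to leave the normalization and the self-loop to $\phi$. Sums of messages computed from both endpoints by an MLP with one hidden ReLU layer are also scalar-gated, with one head per hidden unit.

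**The dominance task.** Each node has features $(x_v,y_v,z_v)\in\mathbb N^3$. The edge from $u$ to $v$ carries the product of two gates,
$$
g_{uv}=\mathbf 1[x_u\le x_v]\cdot\mathbf 1[y_u\le y_v],
$$
and $v$ *dominates* $u$ when $g_{uv}=1$. The node $v$ is *positive* if
$$
\sum_{u\in\mathcal N(v)}g_{uv}\,(z_u-z_v)\ \ge\ 0 .
$$
An instance of $\mathrm{Dom}_n$ is a graph with at most $n$ nodes and with all $x_v,y_v\le n$. An architecture *fits* a task if, for every finite set of instances, some $\theta$ accepts exactly the positive nodes. Since $\theta$ may depend on the set, failing to fit is stronger than failing to solve all instances with one choice of weights.

## 4 Theoretical Analysis

We begin by showing that the known task does not separate the two models. In DictionaryLookup, each query node is adjacent to the same $d$ dictionary nodes. These have distinct attributes $x_u\in[d]$ and values $y_u\in[d]$. A query $v$ must return the value of the node $u^*$ with $x_{u^*}=x_v$. One-hot encodings reduce to this one by a linear map.

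**Theorem 1.** *For every $d$, one GAT layer with three heads of dimension one, followed by a linear map, solves all DictionaryLookup instances of size $d$ to any prescribed accuracy.*

*Proof.* For $j\in\{-1,0,1\}$, let head $j$ have scores $\rho(\varepsilon(x_v-x_u+j))$, values $y_u$ and no self-loop, where $\varepsilon>0$. If $\bar y$ is the mean value, expanding the softmax gives the output
$$
o_j=\bar y+\frac{\varepsilon}{d}\sum_u\rho(x_v-x_u+j)\,(y_u-\bar y)+O_d(\varepsilon^2).
$$
For every integer $i$ we have $\rho(i+1)-2\rho(i)+\rho(i-1)=(1-\lambda)\delta_{i,0}$. Hence
$$
o_0+\frac{d}{(1-\lambda)\varepsilon}\,(o_1-2o_0+o_{-1})=y_{u^*}+O_d(\varepsilon),
$$
and it suffices to take $\varepsilon$ small. ∎

Each of these heads is static, yet together they form a Kronecker delta. We therefore turn to the dominance task, which is easy for dynamic attention.

**Theorem 2.** *One GATv2 head of dimension one with four hidden units, followed by an affine function of its output and of $z_v$, fits $\mathrm{Dom}_n$ for every $n$.*

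*Proof.* Let $Z\ge1$ bound all the $z_u$, and let $\pi_{uv}=(x_u-x_v)_++(y_u-y_v)_+$. Since $s_+=(\rho(s)+\lambda\rho(-s))/(1-\lambda^2)$, four hidden units give the score $-\tau\pi_{uv}$. We use the values $z_u$ and a self-loop.

The score is zero on $v$ and on the neighbors it dominates, and at most $-\tau$ elsewhere. The output $o_v$ is thus within $nZ\exp(-\tau)$ of the mean $\mu_v$ of $z$ over the nodes of score zero. Moreover, $\mu_v-z_v$ is nonnegative if $v$ is positive, and at most $-1/n$ otherwise. For $\tau\ge\ln(4n^2Z)$, the number $o_v-z_v+1/(2n)$ has the correct sign and absolute value at least $1/(4n)$. ∎

Note also that $g_{uv}(z_u-z_v)=(z_u-Z\pi_{uv})_+-(z_v-Z\pi_{uv})_+$. Hence the task is fitted by summing a message with two hidden ReLU layers, which is a message that the edge convolution of Gated-GIN can compute.

To prove the lower bound, we consider nodes that share their neighbors. A *shared graph* has disjoint node sets $U$ and $V$, with $|U|=m$, such that each $v\in V$ is adjacent to all of $U$ and otherwise only to private leaves. Each leaf carries one of three fixed feature vectors; leaves are only needed in Section 4.2. The *descriptor* $\xi_v$ lists the features of $v$ and its number of leaves of each kind. The next lemma says that each head gives $v$ one lookup in a short table.

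**Lemma 1.** *For each scalar-gated architecture there is a tame set $\Phi$ with the following property. For every $\theta$ and every shared graph, there are tables $C_1,\dots,C_t$, each with $2m+1$ cells in $\mathbb R^{6w+5}$, such that $v\in V$ is accepted if and only if*
$$
\big(\theta,\xi_v,C_1[i_1],\dots,C_t[i_t]\big)\in\Phi\quad\text{for some addresses } i_1,\dots,i_t .
$$
*For an ungated architecture, one cell per table suffices.*

*Proof.* Run the network on the graph and consider head $j$. The keys $b(h_u)$, $u\in U$, cut the real line into at most $m$ points and $m+1$ open intervals. We replace the two infinite endpoints with numbers beyond all keys of the run. All keys $a(h_v)$ lying in one piece split $U$ into the same three classes. The cell of the piece stores its two endpoints, which are equal for a point, and the $3(2w+1)$ statistics of these classes. We repeat cells to fill the table. For a readout, every cell stores its result. In an ungated head, only the piece $\{0\}$ is needed.

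Given $\theta$, a descriptor and $t$ cells, we *replay* the computation of $v$ and of its leaves, layer by layer. Leaves of one kind share a state, which is updated from the state of $v$ and the readouts. For a readout, we use the cell directly. For any other head, we check that the key of $v$ lies in the piece stored in the cell, and merge the stored statistics with those of the leaves. Let $\Phi$ be the set of inputs for which all checks pass and the replayed node is accepted. The replay is a finite composition of tame maps that depends only on the architecture, so $\Phi$ is tame.

If cells taken from the tables pass all checks, induction on the layers shows that the replayed states are the true ones. Conversely, the cells whose pieces contain the true keys of $v$ pass all checks. ∎

The tables depend nonlinearly on the entire graph, and so do the addresses. Nonetheless, they must obey a linear-algebraic constraint.

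**Lemma 2.** *Let $P$ be a list of $m$ points and $Q$ a set of points in $\{0,\dots,n\}^2$, with $m+2|Q|\le n$. Let $D$ be the $Q\times P$ matrix with $D_{qp}=\mathbf 1[p\le q]$ in the coordinatewise order, and assume it has no zero row. If a scalar-gated architecture fits $\mathrm{Dom}_n$, then there is an address map $A:Q\to[2m+1]^t$ such that the rows of every $Q'\subseteq Q$ satisfy*
$$
\operatorname{rank}D[Q']\ \le\ 11w\cdot\big|\{(j,A_j(q)):j\in[t],\ q\in Q'\}\big| .
$$

*Proof.* For an integer $N$ and $\omega\in[N]^m$, we build a complete bipartite graph $G_\omega$. The side $U$ has one node at the $i$-th point of $P$, with $z=m!\,\omega_i$. Let $s_q(\omega)$ be the mean of $z$ over the nodes of $U$ dominated by $q$. This is an integer in $[m!N]$, and it equals $(D\omega)_q$ times a positive factor independent of $\omega$. For each $q\in Q$, the side $V$ has two nodes with features $(q,s_q(\omega))$ and $(q,s_q(\omega)+1)$. The first is positive and the second is not.

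Choose weights $\theta_N$ that are correct on all these $N^m$ graphs. For each $\omega$, choose addresses that witness, as in Lemma 1, the acceptance of each node $(q,s_q(\omega))$. This defines an address map, and the number $J=(2m+1)^{t|Q|}$ of such maps does not depend on $N$. Hence there is one map $A$ that, for infinitely many $N$, is chosen on a set $\Omega_N$ of at least $N^m/J$ vectors. We consider only these $N$, and all implicit constants are independent of $N$.

Fix a nonempty $Q'$ and let $r=\operatorname{rank}D[Q']$. The linear map $S(\omega)=(s_q(\omega))_{q\in Q'}$ has rank $r$, so each of its fibers contains at most $N^{m-r}$ points of $[N]^m$. Therefore
$$
|S(\Omega_N)|\ge N^r/J .
$$

For the opposite bound, let $\kappa(\omega)\in\mathbb R^p$ list the contents of the cells that $A$ assigns to $Q'$, each cell once. For any $\kappa\in\mathbb R^p$, let $X(\kappa)$ be the set of pairs $(q,s)\in Q'\times[m!N+1]$ for which $\Phi$ holds with weights $\theta_N$, features $(q,s)$, and the cells of $\kappa$ at the addresses $A(q)$. We apply (F1) with test points $(\theta_N,q,s)$. As the weights are part of the test point, the tame set involved does not depend on $N$, and there are $O(N^p)$ sets $X(\kappa)$.

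For $\omega\in\Omega_N$, the set $X(\kappa(\omega))$ contains $(q,s_q(\omega))$ by the choice of $A$. It does not contain $(q,s_q(\omega)+1)$, or else Lemma 1 would make the network accept that node. So $s_q(\omega)$ is the largest integer of a connected component of the corresponding fiber of $\Phi$. By (F2), each set $X(\kappa)$ leaves at most $K$ candidates for each $s_q(\omega)$. It follows that
$$
|S(\Omega_N)|\le K^{|Q'|}\cdot O(N^p).
$$
Letting $N$ grow gives $r\le p$. We conclude because a cell has $6w+5\le11w$ entries. ∎

We now choose $P$ and $Q$, following [9]. Let $L=4t$, let $\beta\ge108t$ be an integer, and put $k=\beta^L$. The *butterfly* has levels $0,\dots,L$, each a copy of $\{0,\dots,\beta-1\}^L$. Its arcs of *stage* $\ell$ join the strings of levels $\ell-1$ and $\ell$ that agree outside position $\ell$. There is a unique path from $x$ in level $0$ to $y$ in level $L$, and its arc of stage $\ell$ is
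$$
y_1\cdots y_{\ell-1}x_\ell\cdots x_L\ \longrightarrow\ y_1\cdots y_\ell x_{\ell+1}\cdots x_L .
$$
We read $x$ and $y$ as integers in base $\beta$, with $x_L$ and $y_1$ as the most significant digits. Paths then become the points of $Q=\{0,\dots,k-1\}^2$.

Using an arc $e$ amounts to fixing leading digits of $x$ and of $y$, so the paths through $e$ form a rectangle $[x^-,x^+)\times[y^-,y^+)$. Give the sign $\sigma_p=1$ to the corners $(x^-,y^-)$ and $(x^+,y^+)$, and $\sigma_p=-1$ to the other two. Then
$$
\mathbf 1[q\text{ uses }e]=\sum_{p\text{ corner of }e}\sigma_p\,D_{qp}. \tag{1}
$$
Let $P$ list the four corners of every arc, so that $m=4L\beta k$. By (1), $D$ has no zero row. All coordinates are at most $k$, and $m+2|Q|\le6k^2$ because $L\beta\le k$.

A *routing* is a choice of a perfect matching in every stage; its $Lk$ arcs form $k$ disjoint paths. A *selection* is a choice of $k$ addresses in each of the $t$ tables. Let $R$ and $M$ be the numbers of routings and of selections. Each stage consists of $k/\beta$ disjoint copies of $K_{\beta,\beta}$. Using $\beta!\ge(\beta/3)^\beta$ and $\binom ij\le(3i/j)^j$, we get
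$$
R=(\beta!)^{Lk/\beta}\ge(\beta/3)^{Lk},\qquad M=\binom{2m+1}{k}^t\le(27L\beta)^{tk}\le\beta^{Lk/2},
$$
and therefore
$$
R/M\ \ge\ (\sqrt\beta/3)^{Lk}. \tag{2}
$$
We are ready for the main result.

**Theorem 3.** *If a scalar-gated architecture with $t$ heads of dimension $w$ fits $\mathrm{Dom}_n$, then*
$$
n<(100\,wt)^{17t}.
$$
*The same holds for GAT architectures, with $2w+2$ in place of $w$.*

*Proof.* Suppose $n\ge(100wt)^{17t}$ and take $\beta=(100wt)^2$. Then $6k^2=6(100wt)^{16t}\le n$, so Lemma 2 gives an address map $A$ for the butterfly.

The addresses of the $k$ paths of a routing are contained in some selection. By (2), one selection $T$ contains those of at least $(100wt/3)^{Lk}$ routings. Let $Q'$ be the set of paths whose addresses all lie in $T$. Lemma 2 gives $\operatorname{rank}D[Q']\le11wtk$.

Consider the incidence matrix between $Q'$ and the arcs of one stage. By (1), its columns are linear combinations of the columns of $D[Q']$. Each of its rows has exactly one nonzero entry, so its rank is the number of arcs that $Q'$ uses in this stage. Thus $Q'$ uses at most $11wtk$ arcs per stage, and the number of routings with all paths in $Q'$ is at most
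$$
\binom{11wtk}{k}^L\le(33wt)^{Lk}<(100wt/3)^{Lk}.
$$
This is a contradiction. The statement for GAT follows from the simulation in Section 3.1. ∎

In other words, every GAT architecture has a finite training set that it cannot fit and that one GATv2 head does fit. With a fixed number of heads, the dimension must grow as a power of $n$, however large the node updates are.

**Corollary 1.** *GATv2 networks compute strictly more functions than GAT networks. Moreover, there is a single GATv2 head whose output no scalar-gated network approximates within a finite uniform error on all graphs with features in $\mathbb N^3$.*

*Proof.* A GAT head is a GATv2 head with one hidden unit, which gives the inclusion. Take the head of Theorem 2 with $\tau=1$, and suppose that the output $f(h_v)$ of a scalar-gated network approximates it within $E$. Feed this network the features $(\tau x,\tau y,\Gamma z)$, divide its output by $\Gamma$, and keep $z_v$ in the state. This is a scalar-gated architecture with two more weights. For positive integers $\tau$ and $\Gamma$, it computes the output $o_v$ of Theorem 2 within $E/\Gamma$. Taking $\tau\ge\ln(4n^2Z)$ and $\Gamma>4nE$, it fits $\mathrm{Dom}_n$ for every $n$, against Theorem 3. ∎

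By the note after Theorem 2, Theorem 3 also separates summed messages with two hidden ReLU layers from those with one, at any depth of the GNN. The next result, which implements a range tree, shows that the bound cannot be improved for scalar gates.

**Theorem 4.** *For $w\ge2$, one scalar-gated layer with $2\lceil\log_w(n+2)\rceil$ heads of dimension $2w$ solves $\mathrm{Dom}_n$. Hence, for $\log n\le w\le n$ and $n$ large, the least number of scalar-gated heads of dimension $w$ that fits $\mathrm{Dom}_n$ is $\Theta(\log n/\log w)$.*

*Proof.* Write the integers up to $n+1$ with $\lceil\log_w(n+2)\rceil$ digits in base $w$. Let $\mathrm{pre}_\ell(x)$ be the number formed by the first $\ell-1$ digits of $x$. Digits and prefixes are tame, as their domain is finite. Put $x'=x_v+1$. Then $x_u\le x_v$ if and only if, for some necessarily unique $\ell$, we have $\mathrm{pre}_\ell(x_u)=\mathrm{pre}_\ell(x')$ and digit $\ell$ of $x_u$ is smaller than that of $x'$.

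For each $\ell$, use the key $b=(n+1)\mathrm{pre}_\ell(x_u)+y_u$. As value, place $[1,z_u]$ in the block indexed by digit $\ell$ of $x_u$, with zeros in the other $w-1$ blocks. Subtracting the sums of two heads gives the total value of the neighbors with
$$
(n+1)\,\mathrm{pre}_\ell(x')\le b\le(n+1)\,\mathrm{pre}_\ell(x')+y_v .
$$
These are the neighbors with the right prefix and $y_u\le y_v$. Adding the blocks of the smaller digits over all $\ell$, the update obtains $\sum_ug_{uv}$ and $\sum_ug_{uv}z_u$, which determine the answer.

For the lower bound, either $t>\log n$, or $t\le w$ and Theorem 3 gives $17t\log(100w^2)>\log n$. ∎

### 4.1 On small features

Lemma 2 uses very large values of $z$ to defeat unlimited precision. Here, we show that three values suffice against any GAT whose weights and inverse margin are not huge. A GAT network is *$\Lambda$-regular* if all its maps $a,b,c,\phi,f$ are $\Lambda$-Lipschitz in the maximum norm and have norm at most $\Lambda$ at the origin.

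**Theorem 5.** *Let $\Lambda\ge n\ge2$. Suppose that a $\Lambda$-regular GAT network with $t$ heads of dimension $w$ is correct, with $|f(h_v)|\ge1/\Lambda$, on all instances of $\mathrm{Dom}_n$ with $z\in\{0,1,2\}$. Then $n\le(2tw\log_2\Lambda)^{O(t)}$.*

*Proof.* We first round the network. There are at most $t$ layers, and each head returns a convex combination of values. So all states, keys and values are bounded by some $H=\Lambda^{O(t)}$.

In each head, round the keys to multiples of $\eta$ and form the three classes. For a nonempty class with slope $\gamma$, compute the log-sum $\ln\sum_u\exp(-\gamma b)$ and the mean of the values under the weights $\exp(-\gamma b)$. The output of the head is the softmax average of these means, with scores $\gamma a$ plus the log-sum, and of the value of $v$ if there is a self-loop. Round the log-sums and the means to multiples of $\eta$ as well.

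A softmax average of vectors of norm at most $H$ moves by at most $(2H+1)\delta$ when the scores and vectors move by at most $\delta$. Applying this to both rounding steps, each layer turns a state error $\delta\le1$ into one of at most $\Lambda^{O(t)}(\delta+\eta)$. Hence some $\eta=\Lambda^{-O(t^2)}$ preserves every decision. The construction of Lemma 1, without leaves, applies to the rounded network. A cell now stores two endpoints, which classes are empty, and the rounded statistics. It therefore takes at most $2^B$ values, for a positive integer $B=O(wt^2\log\Lambda)$.

Suppose $n\ge(100Bt)^{17t}$, and take the butterfly with $\beta=(100Bt)^2$, so that $6k^2\le n$. Block each arc independently with probability $1/2$. We form a complete bipartite instance. In $U$, the corner $p$ of arc $e$ has $z=1-\sigma_p$ if $e$ is blocked, and $z=1$ otherwise. In $V$, there is one node $(q,1)$ per path. By (1), this node is positive exactly when $q$ has no blocked arc. The expected number of unblocked routings is $R\,2^{-Lk}$.

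The contents $\kappa$ of a selection take at most $2^{tkB}$ values. Say that $\kappa$ *certifies* a path $q$ if the replay accepts $(q,1)$ for some choice of one cell per table from $\kappa$. Let $F(\kappa)$ be the set of arcs on certified paths, which depends on $\kappa$ alone. By Lemma 1, if $\kappa$ is read from the tables of the instance, no arc of $F(\kappa)$ is blocked. Moreover, every unblocked routing lies in $F(\kappa)$ for the contents $\kappa$ of some selection.

Put $\nu=tkB+Lk+1\le2BLk$. By a union bound, the probability that some $F(\kappa)$ with more than $\nu$ arcs is entirely unblocked is at most $2^{tkB-\nu}=2^{-Lk-1}$. Outside this event, at most $M\binom{\nu}{Lk}\le M(6B)^{Lk}$ routings are unblocked. Therefore
$$
R\,2^{-Lk}\le R\,2^{-Lk-1}+M(6B)^{Lk},
$$
which gives $R/M\le(24B)^{Lk}$ and contradicts (2). Hence $n<(100Bt)^{17t}$. ∎

On the same instances, the GATv2 head of Theorem 2 has weights $O(\log n)$ and margin $1/(4n)$. A GAT with fixed $t$ and $w$ needs $\Lambda\ge\exp(n^{\Omega(1)})$.

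### 4.2 On networks without gates

Ungated architectures include every mixture of sum, mean and max aggregation of messages that depend on the sender, together with global readouts. The following result extends the uniform separation of [4] to this whole class.

**Theorem 6.** *On graphs without features, call a node positive if it has a neighbor of the same degree. A scalar-gated network with two heads solves this task, and no ungated architecture fits it.*

*Proof.* The first head computes the degree. In the next layer, the second uses the degree for both keys and counts the neighbors whose key is equal.

For the lower bound, let $I\subseteq[m]$ and join all of $u_1,\dots,u_m$ to all of $v_1,\dots,v_m$. Attach $2i$ leaves to $v_i$, and $2i+\mathbf 1[i\notin I]$ leaves to $u_i$. Then $v_i$ is positive if and only if $i\in I$, and its descriptor does not depend on $I$. By Lemma 1, all the $v_i$ read the same $t$ cells. For any $\theta$, (F1) with the test points $(\theta,\xi_{v_i})$ allows only $O(m^{11wt})$ sets of accepted nodes. For large $m$, this is fewer than the $2^m$ required. ∎

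Leaves also remove the need for numerical features in our main separation. Take graphs with black, red, green and blue nodes. Let $x_v,y_v,z_v$ count the red, green and blue neighbors of $v$, and let the sum defining the dominance task range over its black neighbors. Color $U$ and $V$ black and encode their features by leaves. The proofs of Lemma 2 and Theorem 3 then apply as they stand, except for the bound on the number of nodes. So no scalar-gated architecture fits this task on four-colored graphs.

## 5 Conclusions

We have shown that no fixed number of layers and static attention heads, of fixed dimension, replaces one dynamic head. The obstacle is not the selection of a single neighbor, which three static heads can perform. It is the product of two edge gates. Together with Theorem 6, this gives a strict hierarchy of ungated aggregation, scalar gates and general edge-aware messages.

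Our bounds concern worst-case representation and have large constants; they do not address training. They are tight for scalar gates, and we have not shown that GAT itself attains the upper bound of Theorem 4. It also remains to be seen whether longer products of gates extend the hierarchy.
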